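# Exact Convergence Rates of Symmetrized Neural Network Operators with Mixed Fractional Activations of Bounded Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos and Sales proposed neural network operators with fractional and mixed logistic activations and stated a second-order Jackson inequality for them. We determine how much accuracy mixing can provide. The activation may be any signed mixture of logistic sigmoids with arbitrary slopes, exponents at most $\alpha\le1$, and deformation parameters $|\log q|\le D$. Some fixed mixture satisfies the inequality if and only if $D>\pi\cot(\pi\alpha/2)$. When the mixture may depend on $n$, we find the exact order of the best error on every Hölder class of order $s>1$, jointly in $n$ and in the bound $B$ on the absolute sum of the mixing coefficients. For fixed $B>1$ and no deformation, this order is $(\log\log n/n)^s$ if $\alpha=1$, and $n^{-s}(\log n)^{s(1-\alpha)/\alpha}$ if $\alpha<1$. The lower bound allows infinitely many sigmoids, chosen with knowledge of the target. Polylogarithmically many suffice to attain it.

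**Contents.** 1. Introduction. 2. Mathematical Background. 3. Main Results. 4. Results. 5. Conclusions. A. Additional Details on the Activation Functions. B. Technical Proofs.

## 1. Introduction

Neural network operators reconstruct a function from its samples by means of a density built from a sigmoid. Convergence estimates for the logistic function were obtained by Chen and Cao [2], Anastassiou [3], and Costarelli and Spigler [4]. Deformed and symmetrized activations are treated in [5, 6]. Santos and Sales [1] added a fractional exponent, proposed mixed activations, and stated an error bound $C\omega_2(f,1/n)$.

Orders above $1/n$ depend on the Strang–Fix conditions [7], which the logistic density does not satisfy. Costarelli and Vinti [8] obtain higher orders from linear combinations of operators, under hypotheses on the discrete moments. Another remedy is to flatten the kernel until the conditions nearly hold, as in the approximate approximations of Maz'ya and Schmidt [9]. For the logistic function this requires width $\log n/n$, the scale also used by Fu and Wang [10] for networks with free output coefficients. In the operators, flattening cannot give an error below a multiple of $(\log n/n)^2$. We know of no earlier lower bound for general signed mixtures.

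We show that signed mixing reduces this $\log n$ to $\log\log n$, and that no mixture of bounded weight does better. Theorem 3.6 gives the exact order for every exponent, deformation and weight bound $B>1$. Theorem 3.5 decides when the inequality of [1] can hold. The use of Blaschke products comes from Müntz approximation; see Newman [11]. The link between dilates of the logistic kernel and zeros of the zeta function is due to Salem [12], building on Wiener's Tauberian theory.

## 2. Mathematical Background

The activation printed in [1] is $1/(1+q^{A\theta|x|^\alpha})$. It is even, so the integer translates of its density sum to $0$, and the resulting operator annihilates constants. The appendix of [1] shows that a sigmoid is intended, and we therefore restore the sign of $x$. The printed parameters $q,A,\theta$ then determine only a slope.

Let $\sigma(u)=1/(1+e^{-u})$ and
$$\phi_{\lambda,\beta,b}(x)=\sigma\big(\lambda\operatorname{sgn}(x)|x|^\beta+b\big).$$
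The case $b=0$ is the corrected activation of [1]. For $\beta=1$ we obtain the deformed logistic function $1/(1+qe^{-\lambda x})$ of [5], with $q=e^{-b}$. The derivative $\rho_{\lambda,\beta,b}$ of $\phi_{\lambda,\beta,b}$ is a probability density.

Fix $0<\alpha\le1$ and $D\ge0$. A *mixture* is a finite real Borel measure $\mu$ of total mass $1$ on $(0,\infty)\times(0,\alpha]\times[-D,D]$. Its *weight* is its total variation $\|\mu\|$. For a finite sum of sigmoids, this is the absolute sum of the coefficients. Put $\phi_\mu=\int\phi_{\lambda,\beta,b}\,d\mu$ and $\rho_\mu=\phi_\mu'$. The density and operator of [1] become
$$W_\mu(x)=\tfrac12\big(\phi_\mu(x+1)-\phi_\mu(x-1)\big),\qquad S_n^\mu f(x)=\sum_{m\in\mathbb Z}f\Big(\frac mn\Big)W_\mu(nx-m).\tag{1}$$
Here $f:\mathbb R\to\mathbb C$ is bounded, since the series uses all the samples. From $W_\mu(x)=\frac12\int_{x-1}^{x+1}\rho_\mu$ we get $S_n^\mu1=1$ and
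$$\|S_n^\mu f\|_\infty\le\|\mu\|\,\|f\|_\infty,\qquad \|S_n^\mu f-S_n^{\mu'}f\|_\infty\le\|\rho_\mu-\rho_{\mu'}\|_1\|f\|_\infty.\tag{2}$$

With $\widehat h(\xi)=\int h(x)e^{-ix\xi}dx$, we have $\widehat W_\mu(\xi)=\widehat\rho_\mu(\xi)\sin\xi/\xi$. If $f=\sum a_ke^{2\pi ikx}$ with $\sum|a_k|<\infty$, grouping the terms of (1) modulo $n$ gives
$$\int_0^1(S_n^\mu f-f)(x)e^{-2\pi ikx}dx=\widehat W_\mu\Big(\frac{2\pi k}n\Big)\sum_{k'\equiv k\ (\mathrm{mod}\ n)}a_{k'}-a_k.\tag{3}$$

Fix $s>1$ and let $r=\lceil s\rceil$. Write $|f|_s$ for the Hölder constant of $f^{(r-1)}$ with exponent $s-r+1$. Let $U_s$ be the set of $f$ with $|f|_s+\sum_{k<r}\|f^{(k)}\|_\infty\le1$. We study
$$E_s(n,B)=\inf_{\|\mu\|\le B}\ \sup_{f\in U_s}\|S_n^\mu f-f\|_\infty .$$
The answer involves
$$\vartheta=\arg(D+i\pi),\qquad \kappa=\frac{\pi\alpha}{2\vartheta},\qquad L_n=\sum_{1\le j\le\log n}j^{-\kappa}.$$
Thus $\kappa=\alpha$ when $D=0$, and $\kappa>1$ exactly when $D>\pi\cot(\pi\alpha/2)$.

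Fix also $B_0>1$. Positive constants $C,c$, including those implicit in $\asymp$, depend only on $\alpha,D,s,B_0$ and may change from line to line. We write $\omega_r$ for the modulus of smoothness of order $r$ in the uniform norm.

## 3. Main Results

### 3.1 An Aliasing Inequality

By (3), high accuracy requires $\widehat\rho_\mu$ to be close to $1$ near the origin and small near the nonzero multiples of $2\pi$. The first theorem limits how well both requirements can be met.

**Theorem 3.1 (Aliasing Inequality).** *Let $\mu$ be a mixture, $N\ge1$, $0\le\eta\le1$, and $\xi_j=2\pi(j+\eta)$. For $0<\xi<2\pi$,*
$$|\widehat\rho_\mu(\xi)|\le C\|\mu\|\exp\Big(-c\,\xi^\kappa\sum_{j=1}^Nj^{-\kappa}\Big)+C^N\max_{1\le j\le N}|\widehat\rho_\mu(\xi_j)|.\tag{4}$$

*Proof.* For $w>0$, a change of variable gives
$$\widehat\rho_{\lambda,\beta,b}(w^{1/\kappa})=\int_{\mathbb R}e^{-i\operatorname{sgn}(v)|v|^{1/\beta}}z\,\sigma'(zv+b)\,dv,\qquad z=\lambda w^{-\beta/\kappa}.$$
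If $\operatorname{Re}w>0$, then $|\arg z|\le(2\vartheta/\pi)|\arg w|$, so $\sin(\vartheta-|\arg z|)\ge c\operatorname{Re}w/|w|$. By Lemma A.1, the function $H(w)=\widehat\rho_\mu(w^{1/\kappa})$ extends holomorphically to $\operatorname{Re}w>0$, with
$$|H(w)|\le C\|\mu\|\,(|w|/\operatorname{Re}w)^3 .$$

Put $w_0=\xi^\kappa$ and $w_j=\xi_j^\kappa$ for $j\ge1$, and let $\epsilon$ be the maximum in (4). On the half-plane $\Pi=\{\operatorname{Re}w\ge w_0/2\}$, the function $H_1(w)=(w_0/w)^3H(w)$ is bounded by $C\|\mu\|$. Also $|H_1(w_j)|\le\epsilon$ for $1\le j\le N$. The factors
$$\Theta_j(w)=\frac{w_j-w}{w_j+w-w_0}$$
have modulus at most $1$ in $\Pi$, and modulus $1$ on its boundary and at infinity. The function
$$I(w)=\sum_{j=1}^NH_1(w_j)\prod_{k\ne j}\frac{\Theta_k(w)}{\Theta_k(w_j)}$$
interpolates $H_1$ at $w_1,\dots,w_N$. Since $1-t^\kappa\ge\min(1,\kappa)(1-t)$ on $[0,1]$,
$$\frac1{|\Theta_k(w_j)|}\le\frac{w_k+w_j}{|w_k-w_j|}\le\frac{CN}{|k-j|}.$$
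Hence, throughout $\Pi$,
$$|I|\le\epsilon\sum_{j=1}^N\frac{(CN)^{N-1}}{(j-1)!\,(N-j)!}\le C^N\epsilon .$$

The quotient $(H_1-I)/\prod_j\Theta_j$ is bounded and holomorphic in $\Pi$. The maximum principle for bounded functions gives
$$|H_1(w_0)-I(w_0)|\le\big(C\|\mu\|+C^N\epsilon\big)\prod_{j=1}^N\Big(1-\frac{w_0}{w_j}\Big).$$
Finally, $H_1(w_0)=\widehat\rho_\mu(\xi)$ and $w_j\le(4\pi j)^\kappa$. ∎

### 3.2 Construction of Mixed Activations

We first design the Fourier transform and then realize it by a mixture. The next two lemmas are proved in Appendix B.

**Lemma 3.2.** *There is $R\ge2$, depending only on $r$, with the following property. Let $M\ge1$ be an integer, and let $z_j\ge2R$ be a finite or infinite sequence with $\sum1/z_j\le M$. Then there is a function $F$, holomorphic for $\operatorname{Re}z>-2$ and real on the real axis, such that:*

1. *$F(z)=1+O(z^{M+1})$ at $0$, and $F$ vanishes to order at least $r$ at each $z_j$;*
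2. *$|F(z)|\le\exp\big(CM-M\operatorname{Re}z-\frac14\sqrt{|z|}\big)$ for $\operatorname{Re}z\ge-1$;*
3. *for each $k\ge0$, $|F^{(k)}(x)|\le C_k$ on $[0,R]$, and $|F^{(k)}(x)|\le k!\,e^{-Mx/2}$ for $x\ge R$.*

*The constants in 2 and 3 are independent of $M$ and of the sequence.*

From now on $M\ge M_0:=\lceil(r+2)\max(1,1/\kappa)\rceil$. Put $u(y)=F(|y|^\kappa)$. Properties 1 and 3 and Taylor's formula give $|(u-1)^{(k)}(y)|\le C|y|^{\kappa(M_0+1)-k}$ for $0<|y|\le1$ and $k\le r+2$. Using property 3 for $|y|\ge1$, we obtain
$$u\in C^{r+2}(\mathbb R),\qquad u(y)=1+O(|y|^{r+2}),\qquad |u^{(k)}(y)|\le Ce^{-|y|^\kappa/4}\quad(k\le r+2).\tag{5}$$
Let $Q$ be the Taylor polynomial of order $r-1$ of $\xi/\sin\xi$ at $0$. It is even.

**Lemma 3.3.** *For $0\le\varepsilon\le1$ there are real functions $g_{0,\varepsilon},g_{1,\varepsilon}$, each with integral $\frac12$, such that the mixture*
$$\phi_\mu=\int_{\mathbb R}\Big[g_{0,\varepsilon}(\tau)\phi_{e^\tau,\alpha,0}+g_{1,\varepsilon}(\tau)\frac{\phi_{e^\tau,\alpha,D}+\phi_{e^\tau,\alpha,-D}}2\Big]d\tau\tag{6}$$
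*satisfies $\widehat\rho_\mu(y)=Q(\varepsilon y)u(y)$. Moreover,*
$$|g_{i,\varepsilon}(\tau)|+|g_{i,\varepsilon}'(\tau)|\le e^{CM-c|\tau|^{1/25}},\qquad\|g_{i,\varepsilon}-g_{i,0}\|_1\le\varepsilon e^{CM}.\tag{7}$$

**Theorem 3.4 (Construction).** *Let $B\ge B_0$. Let $N$ be a positive integer, with $N=\infty$ also allowed if $\kappa>1$, and put $L=\sum_{j\le N}j^{-\kappa}$. There are a mixture $\mu$ with $\|\mu\|\le B$ and a number $1\le T\le C(1+L/\log B)^{1/\kappa}$ such that, for all $n$ and all bounded $f$ with $|f|_s<\infty$,*
$$\|S_n^\mu f-f\|_\infty\le C\Big(\frac Tn\Big)^s|f|_s+Ce^{-N/4}\sum_{k=0}^{r-1}\Big(\frac Tn\Big)^k\|f^{(k)}\|_\infty.\tag{8}$$
*The mixture uses only $\beta=\alpha$ and $b\in\{0,\pm D\}$, and $W_\mu$ is even. If $N<\infty$, it has at most $CN^{26}$ terms.*

*Proof.* **Step 1: accuracy.** For an integer $M\ge M_0$, set
$$\Lambda=(2R+L/M)^{1/\kappa},\qquad z_j=(2\pi j\Lambda)^\kappa\quad(1\le j\le N).$$
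Lemma 3.2 applies to this sequence. Let $\ell\ge1$ be an integer and $T=\ell\Lambda$. Using the densities $g_{i,1/T}(\tau+\alpha\log T)$ in (6), we get a mixture $\mu_\ell$ whose kernel $W$ satisfies
$$\widehat W(\xi)=\frac{\sin\xi}{\xi}\,Q(\xi)\,u(T\xi).$$
By (5), $\|\widehat W^{(k)}\|_1\le CT^{k-1}$ for $k\le r+2$. Hence $|W(x)|\le CT^{-1}(1+|x|/T)^{-r-2}$, and
$$\sum_m|y-m|^s|W(y-m)|\le CT^s.\tag{9}$$

For $1\le k<r$, Poisson summation gives
$$\sum_m(y-m)^kW(y-m)=i^k\sum_j\widehat W^{(k)}(2\pi j)e^{2\pi ijy}.$$
The term $j=0$ vanishes because $\widehat W(\xi)=1+O(\xi^r)$. The terms with $0<\ell|j|\le N$ vanish by property 1. For the other terms, put $x=(2\pi\ell|j|\Lambda)^\kappa$. Then $x\ge\max(R,|j|^\kappa)$ and $Mx\ge LN^\kappa\ge N$. By property 3, the derivatives of $F$ at $x$ of order below $r$ are at most $Ce^{-N/4}e^{-x/4}$. Summing over $j$, we obtain
$$\Big|\sum_m(y-m)^kW(y-m)\Big|\le CT^ke^{-N/4}.\tag{10}$$
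Taylor's formula for $f$, together with (9) and (10), proves (8) for $\mu_\ell$.

**Step 2: weight.** By (7), $\|\mu_\ell\|\le e^{C_*M}$ for a constant $C_*$. If $B\ge e^{C_*M_0}$, take $\mu=\mu_1$ with
$$M=\min\big(\lfloor(\log B)/C_*\rfloor,\ M_0+\lceil L\rceil\big).$$
Then $\|\mu\|\le B$, and $T=\Lambda$ has the required size.

Otherwise take $M=M_0$ and form the convex combination
$$\mu=\sum_{\ell=1}^{K-1}p_\ell\mu_\ell,\qquad p_\ell=\frac{\log(1+1/\ell)}{\log K}.$$
Up to a translation, its two densities are $\sum_\ell p_\ell\,g_{i,1/(\ell\Lambda)}(\tau+\alpha\log\ell)$. By (7), they differ in $L^1$ by at most $C\sum p_\ell/\ell\le C/\log K$ from
$$\frac1{\log K}\int_0^{\log K}g_{i,0}(\tau+\alpha v)\,dv=(g_{i,0}*h_K)(\tau),$$
where $h_K$ is the uniform probability density on $[-\alpha\log K,0]$. Moreover,
$$\big\|g_{i,0}*h_K-\tfrac12h_K\big\|_1\le\frac2{\alpha\log K}\int|\tau g_{i,0}(\tau)|\,d\tau\le\frac C{\log K}.$$
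Thus $\|\mu\|\le1+C/\log K\le B_0$ for a sufficiently large constant $K$. Estimate (8) holds with $T=K\Lambda$. This has the required size, because $\log B\le C$ in the present case.

**Step 3: finitely many terms.** Let $N<\infty$. In both cases $M\le CN$, so $\|\mu\|\le e^{CN}$. By (7), each density has absolute mass at most $e^{-N}$ outside an interval of length $CN^{25}$. Replace that part by one atom of the same signed mass.

Divide the interval into pieces of length $\vartheta/4$. By Lemma A.1, the map $\tau\mapsto\rho_{e^\tau,\alpha,b}\in L^1$ is bounded and holomorphic for $|\operatorname{Im}\tau|\le\vartheta/2$. On each piece it is therefore within $C4^{-m}$ of a polynomial in $\tau$ of degree $m$.

On each piece, replace the positive and negative parts of each density by their $m$-point Gauss quadratures. With $m$ a large constant multiple of $N$, these replacements change $\rho_\mu$ by at most $Ce^{-N}$ in $L^1$. They preserve the total mass and the symmetry, and they do not increase the weight. By (2), estimate (8) persists. There are at most $CN^{26}$ atoms. ∎

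### 3.3 Jackson-Type Inequalities

**Theorem 3.5 (Threshold for the Jackson Inequality).**

*(a) If $D\le\pi\cot(\pi\alpha/2)$, then every mixture $\mu$ satisfies*
$$\liminf_{n\to\infty}n\,\|S_n^\mu f-f\|_{L^1(0,1)}>0\qquad\text{for }f(x)=e^{2\pi ix}.$$
*In particular, no fixed mixture satisfies the second-order Jackson inequality.*

*(b) If $D>\pi\cot(\pi\alpha/2)$, then for every integer $r\ge2$ and every $B_0>1$ there is a mixture with $\|\mu\|\le B_0$ such that*
$$\|S_n^\mu f-f\|_\infty\le C\,\omega_r(f,1/n)$$
*for all $n$ and all bounded uniformly continuous $f$.*

*Proof.* (a) Here $\kappa\le1$, so $\sum j^{-\kappa}$ diverges. Suppose that $\widehat\rho_\mu(2\pi j)=0$ for all $j\ge1$. Taking $\eta=0$ and letting $N\to\infty$ in (4) gives $\widehat\rho_\mu=0$ on $(0,2\pi)$. This contradicts continuity and $\widehat\rho_\mu(0)=1$.

Choose $j\ge1$ with $\widehat\rho_\mu(2\pi j)\ne0$. For $k=1+jn$, the coefficient (3) is asymptotic to $\widehat\rho_\mu(2\pi j)/(jn)$. This proves the lower bound, whereas $\omega_2(f,1/n)\le4\pi^2/n^2$.

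(b) Theorem 3.4 with $s=r$ and $N=\infty$ gives $\|S_n^\mu g-g\|_\infty\le Cn^{-r}\|g^{(r)}\|_\infty$. Steklov means provide $g$ with
$$\|f-g\|_\infty+n^{-r}\|g^{(r)}\|_\infty\le C\omega_r(f,1/n);$$
see [13, Chapter 6]. Apply (2) to $f-g$. ∎

### 3.4 Convergence Rate

**Theorem 3.6 (Exact Order).** *For all $n\ge3$ and $B\ge B_0$,*
$$E_s(n,B)\asymp\frac1{n^s}\Big(1+\frac{L_n}{\log B}\Big)^{s/\kappa}.\tag{11}$$
*The upper bound is attained by a mixture with at most $C(\log n)^{26}$ terms, all of exponent $\alpha$. The lower bound holds even if the mixture is chosen after $f$ and the error is measured in $L^1(0,1)$.*

*Proof.* **Upper bound.** Apply Theorem 3.4 with $N=\lceil4s\log n\rceil$. Then $L\le CL_n$, $T\le Cn$ and $e^{-N/4}\le n^{-s}$, so (8) gives the claim.

**Lower bound.** Put $X=L_n/\log B$, and note that $X\le C\log n$. The function $cn^{-s}\sin(\pi nx)$ belongs to $U_s$ and vanishes at every sample point. This proves the bound whenever $X\le X_0$, for any constant $X_0$.

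Assume $X>X_0$, which forces $n$ to be large if $X_0$ is large. We will choose a constant $A\ge1$ first, and $X_0$ afterwards. Let $\nu$ be the power of two for which
$$(A/X)^{1/\kappa}\le\xi:=\frac{2\pi\nu}n<2(A/X)^{1/\kappa}.$$
For large $X_0$ we have $2\le\nu\le n/2$. Consider any $f=\sum_{k\ge1}a_ke^{2\pi ikx}$ with
$$a_k\ge0,\qquad a_1=1,\qquad a_\nu=\nu^{-s},\qquad\sum_{k>n}a_k\le2n^{-s}.\tag{12}$$
We claim that every mixture of weight at most $B$ has
$$e:=\|S_n^\mu f-f\|_{L^1(0,1)}\ge\tfrac12\nu^{-s}.\tag{13}$$

Suppose not. Then $e\le Cn^{-s}(\log n)^{s/\kappa}$. Put $\xi_j=2\pi(j+1/n)$ for $j\ge1$. Formula (3) with $k=1+jn$ gives $|\widehat W_\mu(\xi_j)|\le e+2n^{-s}$. Since $\sin\xi_j\ge4/n$,
$$|\widehat\rho_\mu(\xi_j)|\le Cj\,n^{1-s}(\log n)^{s/\kappa}.$$

Apply (4) with $N=\lfloor c_0\log n\rfloor$. Because $s>1$, we can fix $c_0>0$ so small that the second term is at most $1/8$ for large $n$. Since $\sum_{j\le N}j^{-\kappa}\ge cL_n$, the first term is at most
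$$CB\exp(-cAL_n/X)=CB^{1-cA}.$$
As $B\ge B_0>1$, this is at most $1/8$ for a large constant $A$. Thus $|\widehat W_\mu(\xi)|\le1/4$. Now (3) with $k=\nu$ yields
$$e\ge\nu^{-s}-\tfrac14(\nu^{-s}+2n^{-s})\ge\tfrac12\nu^{-s},$$
a contradiction. This proves (13).

The function $f=e^{2\pi ix}+\nu^{-s}e^{2\pi i\nu x}$ satisfies (12), does not depend on $\mu$, and has $cf\in U_s$. Since $\nu^{-s}\asymp n^{-s}X^{s/\kappa}$, the lower bound follows. ∎

**Corollary 3.7 (A Single Extremal Function).** *Let $\kappa\le1$, let $B=B_0$ be fixed, and let $s>1$ be a non-integer. For $f^*(x)=\sum_{k\ge0}2^{-ks}e^{2\pi i2^kx}$ and all large $n$,*
$$\inf_{\|\mu\|\le B}\|S_n^\mu f^*-f^*\|_\infty\asymp n^{-s}L_n^{s/\kappa}.$$

*Proof.* The Weierstrass function $f^*$ is a multiple of an element of $U_s$, which gives the upper bound. Also $X\to\infty$, and $f^*$ satisfies (12). Hence (13) applies for all large $n$. ∎

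## 4. Results

Theorems 3.5 and 3.6 give three regimes on $U_s$.

| Regime | One fixed mixture | Best order with fixed $B>1$ | Weight necessary and sufficient for $O(n^{-s})$ |
|---|---|---|---|
| $\kappa<1$ | no better than $1/n$ | $n^{-s}(\log n)^{s(1-\kappa)/\kappa}$ | $\log B\ge c(\log n)^{1-\kappa}$ for some $c>0$ |
| $\kappa=1$ | no better than $1/n$ | $(\log\log n/n)^s$ | $B\ge(\log n)^c$ for some $c>0$ |
| $\kappa>1$ | $n^{-s}$ | $n^{-s}$ | any fixed $B>1$ suffices |

The activations of [1] have $D=0$, and hence $\kappa=\alpha\le1$. No fixed mixture of them satisfies the stated Jackson inequality. With bounded weight, lowering the exponent makes the best rate strictly worse. Sufficient deformation removes the obstruction. For example, when $\alpha=1/2$ one needs $|\log q|>\pi$.

For mixtures of the classical logistic function, negative coefficients are essential to the rate $(\log\log n/n)^2$. Indeed, $\widehat\rho_{\lambda,1,0}(\xi)=h(\pi\xi/\lambda)$, where
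$$e^{-x}\le h(x)=\frac{x}{\sinh x}\le1-c\min(1,x^2)\qquad(x>0).$$
Take a positive mixture of these functions, $f=e^{2\pi ix}$, and $n$ large. If at least half the mass has $\lambda\ge50/\log n$, then (3) with $k=n+1$ gives error at least $cn^{-3/2}$. Otherwise, (3) with $k=1$ gives error at least $c(\log n/n)^2$. By Theorem 3.6, an arbitrarily small fixed amount of negative mass breaks this barrier.

The lower bounds concern the operators (1), whose coefficients come from samples and whose activation has the form $\phi_\mu$. They do not apply to networks with unrestricted output coefficients, such as those in [10], or to mixtures of arbitrary translates of a sigmoid.

## 5. Conclusions

The exponent and the deformation affect the best order of these operators only through $\kappa$. A fixed mixture can satisfy higher-order Jackson inequalities exactly when $\sum j^{-\kappa}$ converges. When the series diverges, its partial sum up to $\log n$ gives the exact trade-off (11) between accuracy and weight. We have not optimized the number of sigmoids in the construction, and the least number needed to attain (11) remains to be determined.

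## Symbols and Notation

| Symbol | Description |
|---|---|
| $\phi_{\lambda,\beta,b}$ | Sigmoid with slope $\lambda$, exponent $\beta$ and deformation $b$ |
| $\alpha,\ D$ | Bounds on the exponent and the deformation |
| $\mu,\ B$ | A mixture and the bound on its weight |
| $\rho_\mu,\ W_\mu,\ S_n^\mu$ | Derivative of the mixed activation, its density, and its operator |
| $U_s,\ E_s(n,B)$ | Hölder unit ball and the best error on it |
| $\vartheta,\ \kappa,\ L_n$ | $\arg(D+i\pi)$, $\ \pi\alpha/(2\vartheta)$, $\ \sum_{j\le\log n}j^{-\kappa}$ |

## Appendix A. Additional Details on the Activation Functions

### A.1 A Sector Estimate

**Lemma A.1.** *Let $|b|\le D$, $|\theta|<\vartheta$ and $\delta=\sin(\vartheta-|\theta|)$. Then $|\sigma'(ve^{i\theta}+b)|\le C\delta^{-2}e^{-\delta|v|}$ for real $v$.*

*Proof.* The function $\sigma'(z)=1/(4\cosh^2(z/2))$ has double poles on the set $\mathcal P=\{i\pi k:k\text{ odd}\}$, and
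$$|\sigma'(z)|\le Ce^{-|\operatorname{Re}z|}\max\big(1,\operatorname{dist}(z,\mathcal P)^{-2}\big).$$
The distance from $i\pi k$ to the line $b+e^{i\theta}\mathbb R$ is
$$|\pi k\cos\theta+b\sin\theta|\ge\pi\cos\theta-D|\sin\theta|=\delta\sqrt{\pi^2+D^2}.$$
Since also $\cos\theta\ge\delta$, the estimate follows. ∎

### A.2 Complex Moments

For $|\operatorname{Im}t|<1$, define
$$J_b(t)=\int_{\mathbb R}|v|^{it}\sigma'(v+b)\,dv=\int_0^\infty v^{it}\big[\sigma'(v+b)+\sigma'(v-b)\big]dv .$$

**Lemma A.2.** *For $b\in\{0,D\}$ and $|\operatorname{Im}t|\le\frac12$, we have $|J_b(t)|\le C(1+|t|)^4e^{-\vartheta|\operatorname{Re}t|}$. For real $t$,*
$$|J_0(t)|^2+|J_D(t)|^2\ge ce^{-2\vartheta|t|}.$$

*Proof.* Rotate the half-line of integration to the angle $\pm\vartheta(1-1/(2+|t|))$, with the sign of $\operatorname{Re}t$. Lemma A.1 gives the upper bound.

The classical Mellin transform of $1/(1+e^v)$ gives
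$$J_0(t)=2\,\Gamma(1+it)(1-2^{1-it})\zeta(it).$$
The zeta function has no zeros on $\operatorname{Re}z=1$, and $1/\zeta(1+it)=O(\log^7|t|)$ as $|t|\to\infty$ [14, Chapter III]. The functional equation and $\zeta(0)=-\frac12$ show that $\zeta(it)\ne0$ for real $t$, and that $|\zeta(it)|\asymp|t|^{1/2}|\zeta(1+it)|$ for large $|t|$. Hence $|\zeta(it)|\ge c$. Since $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$, we get $|J_0(t)|\ge ce^{-\pi|t|/2}$. This settles the case $D=0$, and also bounded $t$ when $D>0$.

Let $D>0$ and $t>0$. Rotate to a fixed angle $\theta'$ with $\vartheta<\theta'<\arg(D+3\pi i)$. The only pole crossed is $v_0=D+i\pi$, where the principal part of $\sigma'(v-D)$ is $-(v-v_0)^{-2}$. Therefore
$$J_D(t)=2\pi t\,v_0^{it-1}+O(e^{-\theta't}).$$
As $|v_0^{it}|=e^{-\vartheta t}$, the lower bound follows for large $t$. Negative $t$ follow by conjugation. ∎

## Appendix B. Technical Proofs

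### B.1 Proof of Lemma 3.2

Let
$$G(z)=\big(e^z\cosh\sqrt z\big)^M\prod_j\Big(\frac{z_j+z}{z_j-z}\Big)^r .$$
Every factor has nonnegative Taylor coefficients, so $G(z)=\sum\gamma_kz^k$ for $|z|<2R$, with $\gamma_k\ge0$ and $\gamma_0=1$. We truncate smoothly, in the manner of de la Vallée Poussin. Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and set
$$P(z)=\sum_k\chi(k/M)\gamma_kz^k,\qquad F=P/G .$$
The function $1/G$ is holomorphic for $\operatorname{Re}z>-2$, and property 1 is immediate.

Since $z_j\ge4$ and $\sum1/z_j\le M$, we have $G(1)\le e^{CM}$. Thus $|P(z)|\le e^{CM}(1+|z|)^{2M}$. For $\operatorname{Re}z\ge-1$,
$$\Big|\frac{z_j-z}{z_j+z}\Big|\le\frac{z_j+1}{z_j-1}\le e^{4/z_j},\qquad|\cosh\sqrt z|\ge ce^{\sqrt{|z|}/2}.$$
These estimates give property 2 with a constant $C_1$ independent of $R$. Set $R=2C_1+2$. Cauchy's estimate on circles of radius $1$ then gives property 3 for $x\ge R$.

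For $0\le x\le R$, write $\chi(y)=\int\check\chi(t)e^{ity}dt$, where $\check\chi$ is a Schwartz function. Then
$$F(x)=\int\check\chi(t)\frac{G(\omega x)}{G(x)}\,dt,\qquad\omega=e^{it/M}.$$
The quotient is a product of factors $G_*(\omega x)/G_*(x)$. Here $G_*(z)$ is $e^z\cosh\sqrt z$, taken $M$ times, or $(z_j+z)/(z_j-z)$, taken $r$ times for each $j$.

Each factor has modulus at most $1$, because $G_*$ has nonnegative coefficients. Each is identically $1$ when $\omega=1$. For $k\ge1$, its $k$th derivative in $x$ is therefore at most $C_k|\omega-1|$ in the first case. In the second case it is at most $C_k|\omega-1|/z_j$, since the factor is a smooth function of $\omega$ and of $x/z_j\in[0,\frac12]$.

As $|\omega-1|\le|t|/M$, these bounds sum over all factors to at most $C_k|t|$. By Leibniz's rule, the $k$th derivative of the product is at most $C_k(1+|t|)^k$. Integration against $|\check\chi|$ completes the proof. ∎

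### B.2 Proof of Lemma 3.3

Let $\psi(y)=Q(\varepsilon y)u(y)$, and let $\rho$ be its inverse Fourier transform. By (5), $\rho$ is real, even and $O((1+|x|)^{-4})$. Define
$$Y(t)=\int\rho(x)|x|^{i\alpha t}dx\qquad(|\operatorname{Im}t|<1),$$
so that $Y(0)=1$.

**Decay of $Y$.** For $-1<\operatorname{Re}p<0$, the Fourier transform of $|x|^p$ is $-2\Gamma(1+p)\sin(\pi p/2)|y|^{-1-p}$. Use Parseval's identity, integrate by parts, and substitute $z=y^\kappa$. With $p=i\alpha t$ and $V(z)=Q(\varepsilon z^{1/\kappa})F(z)$, this gives
$$Y(t)=-\frac2\pi\Gamma(p)\sin\frac{\pi p}2\int_0^\infty V'(z)z^{-p/\kappa}dz.\tag{14}$$
Properties 1 and 2, Cauchy's estimate and Schwarz's lemma at the origin give
$$|V'(z)|\le e^{CM}|z|^{2/\kappa-1}e^{-\sqrt{|z|}/5}\qquad\big(\operatorname{Re}z\ge-\tfrac12,\ |\arg z|\le\tfrac{3\pi}4\big).$$
Here we used that $Q$ is even and $M\ge2/\kappa$. By analytic continuation, (14) holds for $|\operatorname{Im}t|\le\frac12$. The factor before the integral is bounded there, by Stirling's formula.

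If $\operatorname{Re}t\ge0$, move the contour so that it runs straight from $0$ to $(-1-i)/2$ and then vertically downward. Otherwise use the conjugate contour. On these contours $|\arg z|\ge\pi/2+c/(1+|z|)$. We have $\pi\alpha/(2\kappa)=\vartheta$ and
$$\frac{|\operatorname{Re}t|}{1+|z|}+\sqrt{|z|}\ge c|t|^{1/3}-C.$$
Consequently,
$$|Y(t)|\le\exp\big(CM-\vartheta|\operatorname{Re}t|-c|t|^{1/3}\big)\qquad(|\operatorname{Im}t|\le\tfrac12).\tag{15}$$

**Choice of the densities.** Put $Z(t)=J_0(t)J_0(-t)+J_D(t)J_D(-t)$, and define $g_i=g_{i,\varepsilon}$ by
$$\widehat g_0(t)=\frac{Y(t)J_0(-t)}{Z(t)},\qquad\widehat g_1(t)=\frac{Y(t)J_D(-t)}{Z(t)}.$$
By Lemma A.2, $Z(t_0)\ge ce^{-2\vartheta|t_0|}$ for real $t_0$. Cauchy's estimate gives $|Z'(t)|\le C(1+|t_0|)^8e^{-2\vartheta|t_0|}$ when $|t-t_0|\le\frac14$. The lower bound for $|Z|$ therefore persists, with a smaller constant, on the disc of radius $c(1+|t_0|)^{-8}$ about $t_0$.

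By (15), both $|\widehat g_i(t)|$ and $|t\widehat g_i(t)|$ are at most $e^{CM-c|t_0|^{1/3}}$ on this disc. In particular, $|g_i|+|g_i'|\le e^{CM}$. For $k\ge1$, Cauchy's estimate and Fourier inversion give
$$|\tau|^k\big(|g_i(\tau)|+|g_i'(\tau)|\big)\le e^{CM}C^kk!\int(1+|t|)^{8k}e^{-c|t|^{1/3}}dt\le e^{CM}(Ck)^{25k}.$$
For large $|\tau|$, take $k$ to be the integer part of a small multiple of $|\tau|^{1/25}$. This proves the first estimate in (7). The second follows because $g_{i,\varepsilon}$ is an $L^1$-valued polynomial in $\varepsilon$ of degree below $r$, with norm at most $e^{CM}$ on $[0,1]$.

**Identification.** The functions $g_i$ are real, since $\widehat g_i(-t)=\overline{\widehat g_i(t)}$ for real $t$. Their integrals are $\widehat g_i(0)=\frac12$. A change of variable gives
$$\int|x|^{i\alpha t}\rho_{e^\tau,\alpha,\pm b}(x)\,dx=e^{-i\tau t}J_b(t).$$
Hence the mixture (6) satisfies
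$$\int|x|^{i\alpha t}\rho_\mu(x)\,dx=\widehat g_0(t)J_0(t)+\widehat g_1(t)J_D(t)=Y(t)\qquad(t\in\mathbb R).$$
Both $\rho_\mu$ and $\rho$ are even and integrable. Uniqueness of the Fourier transform in the variable $\log|x|$ gives $\rho_\mu=\rho$, so $\widehat\rho_\mu=\psi$. ∎
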